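\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{\textbf{Finitely many rank moments determine the classical Archimedean copulas}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A rank moment of order $N$ is the expectation of a function of the ranks of $N$ independent observations. Kendall's tau, Spearman's rho and the copula moments $\E[C(\mathbf U)^k]$ are examples. We prove that finitely many rank moments identify an Archimedean copula among \emph{all} copulas whenever the copula moments of its bivariate margin satisfy a linear recurrence with polynomial coefficients. The same holds under a differential condition on the generator, which we verify for 21 of the 22 families in Nelsen's table. For the Clayton, Gumbel, Frank, Joe, Ali--Mikhail--Haq and transformed Gumbel copulas, order $12$ suffices, for every parameter value and in every dimension in which the copula exists. On compact parameter sets, a fixed finite list of moments therefore tests these models consistently against every alternative. Some assumption on the generator is needed: there is a frailty copula that no finite order identifies.\medskip

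\noindent\textbf{MSC classification:} Primary 62H05; Secondary 62G10, 05A05.

\noindent\textbf{Keywords:} Archimedean copulas; Finite forcibility; Kendall distribution; Measures of association; Method of moments; Permutons.
\end{abstract}

\section{Introduction}

A copula is a distribution function (df) on $[0,1]^d$ with uniform margins. When a random vector has continuous margins, its copula is unique (Sklar, 1959) and governs the law of the ranks of any sample. Among the most used are the Archimedean copulas
\[
C(\mathbf u)=\psi\big(\varphi(u_1)+\dots+\varphi(u_d)\big).
\]
Here the generator $\varphi$ is continuous, convex and strictly decreasing with $\varphi(1)=0$, and $\psi$ is its inverse, extended by zero. We refer to Joe (1997), Nelsen (2006) and McNeil and Ne\v{s}lehov\'a (2009).\medskip

The method of moments fits such a model by matching a few measures of association, for instance Kendall's $\tau$ and Spearman's $\rho$. Brahimi and Necir (2012) asked which measures should be matched when there are several parameters. They proposed the \emph{copula moments}
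\[
M_k(C)=\E\big[C(\mathbf U)^k\big],\qquad \mathbf U\sim C,\quad k=1,2,\dots,
\]
and showed that $M_1$ and $M_2$ give both parameters of a bivariate transformed Gumbel copula in closed form.

Such equations identify a copula only if the model is known to be correct. The whole sequence $(M_k)$ amounts to the Kendall df $K$ of $C(\mathbf U)$. This determines $C$ within the Archimedean class: see Genest and Rivest (1993) for $d=2$, Genest \textit{et al.} (2011) for $d=3$ and Dietrich (2026) for $d\ge4$. It does not do so among all copulas, since every bivariate extreme-value copula with $\tau<1$ has the Kendall df of a Gumbel copula (Ghoudi \textit{et al.}, 1998). Finitely many linear functionals such as $\rho$ do no better, because a positive continuous density can be perturbed without changing them. Can a finite list of measures of association identify a Gumbel or Frank copula when nothing is assumed about its competitors?\medskip

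For the independence copula the answer is yes. This goes back to Hoeffding (1948) and Yanagimoto (1970), and the ranks of four observations suffice; see also Kr\'al' and Pikhurko (2013) and Bergsma and Dassios (2014). In combinatorics, bivariate copulas are called permutons, and those with this property are called \emph{finitely forcible}. The closest earlier work is that of Glebov \textit{et al.} (2015). They proved the property for piecewise polynomial copulas and for two families of infinite ordinal sums. Not every copula has it (Glebov \textit{et al.}, 2017), and the survey of Borga \textit{et al.} (2026) lists its characterization as open. The argument for polynomial copulas integrates the square of an algebraic relation between $u$, $v$ and $C(u,v)$, so it does not reach transcendental copulas such as those of Gumbel and Frank.\medskip

We answer the question positively for the classical Archimedean families. Our first sufficient condition is the feature that makes the estimators of Brahimi and Necir explicit. In their example $M_k$ is a rational function of $k$. We show that any linear recurrence for $(M_k)$ with polynomial coefficients makes a bivariate Archimedean copula finitely forcible. A second condition covers the Frank and Joe copulas, among others. The order of the moments needed does not grow with the dimension.

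Section 2 states the general results. Section 3 applies them to the standard families and gives explicit orders. Section 4 derives a specification test, and Section 5 contains some comments. All proofs are in the Appendix.

\section{Identification by rank moments}

Let $\mathbf U_1,\dots,\mathbf U_N$ be independent with copula $D$. Let $\mathbf R_N$ be the array of their coordinatewise ranks and $P_N(D)$ its law. A \emph{rank moment of order $N$} is a functional $D\mapsto\E[h(\mathbf R_N)]$, where the kernel $h$ does not depend on $D$. It is also a rank moment of every larger order. For example, $M_k(D)=P(\mathbf U_1,\dots,\mathbf U_k\le\mathbf U_{k+1})$ has order $k+1$.

We call a $d$-dimensional copula $C$ \emph{$N$-determined} if, for every $d$-dimensional copula $D$,
\[
P_N(D)=P_N(C)\ \Longrightarrow\ D=C.
\]
The competitor $D$ may be asymmetric or singular.

A function on $(0,1)$ is called \emph{elementary} if it is built from real constants and the identity by sums, products, exponentials, reciprocals of non-vanishing functions and logarithms of positive functions. Consider the following assumptions on a bivariate Archimedean copula $C$ with generator $\varphi$.

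\begin{itemize}
\item $[H.1]$ There are polynomials $a_0,\dots,a_L$, not all zero, such that
\[
\sum_{j=0}^L a_j(k)\,M_{k+j}(C)=0\quad\text{for all large }k.
\]
\item $[H.2]$ For some constants $(a,b)\neq(0,0)$, the function $y=(a\varphi+b)/\varphi'$ solves on $(0,1)$ a linear differential equation $\mathcal Ly=0$ with polynomial coefficients. The leading coefficient has no zero in $(0,1)$, and all real solutions are elementary.
\end{itemize}

\begin{theorem}\label{T1}
A bivariate Archimedean copula that satisfies $[H.1]$ or $[H.2]$ is $N$-determined for some finite $N$.
\end{theorem}

Assumption $[H.1]$ holds if $M_k$ is rational in $k$. It does not require a smooth generator: it also holds if the Kendall distribution has finite support.

A \emph{nested} Archimedean copula is a copula obtained by repeatedly substituting Archimedean copulas, in disjoint groups of variables, into one another.

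\begin{theorem}\label{T2}
Let $C$ be an Archimedean copula, or a nested Archimedean copula with full support, of any dimension. If its bivariate margins are $N$-determined, then $C$ is $\max(N,7)$-determined.
\end{theorem}

The assumptions of Theorem \ref{T1} cannot simply be dropped.

\begin{theorem}\label{T3}
There is a completely monotone $\psi$ such that, for all $d\ge2$ and all $N$, the corresponding $d$-dimensional Archimedean copula is not $N$-determined.
\end{theorem}

We now describe the moments used when $d=2$. A \emph{truncated moment of order $n$} is a finite sum of functions
\[
(u,v)\mapsto\E\big[h(\mathbf R_m)\,\mathbf 1\{\mathbf U_1,\dots,\mathbf U_m\in[0,u]\times[0,v]\}\big],\qquad 0\le m\le n.
\]
It is Lipschitz, and its value at $(1,1)$ is a rank moment. The copula $D$ itself has order $1$. Put
\[
I(f,g)(u,v)=\int_0^u f(s,v)\,\partial_1g(s,v)\,ds,\qquad
(f*g)(u,v)=\int_0^u\!\!\int_0^v\partial_1f\,\partial_2g .
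\]
If $f$ and $g$ are truncated moments, then so are $fg$, $I(f,g)$ and $f*g$, and the orders add (Lemma \ref{L1}). Define
\begin{equation}\label{T0}
B=D*D,\qquad T_0(D)=\int_0^1\!\!\int_0^1(B*D-D*B)^2\,du\,dv .
\end{equation}
This is a rank moment of order $8$. We call $D$ \emph{balanced} if $T_0(D)=0$. It means that the patterns $231$ and $312$ are equally likely inside every rectangle $[0,u]\times[0,v]$. Under $[H.1]$ the identification has three steps.

\begin{itemize}
\item \textbf{Step 1}: Archimedean copulas are balanced, so a competitor with the same $T_0$ is balanced.
\item \textbf{Step 2}: The recurrence yields a linear integral equation for $K$. On balanced copulas, this equation is equivalent to the vanishing of three rank moments. This is the main step, since the event $\{D(\mathbf U)\le t\}$ is not expressed through the ranks of finitely many observations.
\item \textbf{Step 3}: The solutions form a finite-dimensional family, in which finitely many copula moments single out $C$.
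\end{itemize}

\section{Application: the standard Archimedean families}

The transformed Gumbel copula $C_{\alpha,\beta}$, which is family BB1 of Joe (1997), has generator $(t^{-\alpha}-1)^\beta$ with $\alpha>0$ and $\beta\ge1$. We write $C_{0,\beta}$ for the Gumbel copula, with generator $(-\ln t)^\beta$.

\begin{theorem}\label{T4}
For every parameter value, and in every dimension in which they exist, the following copulas are $N$-determined.
\begin{center}
\begin{tabular}{l|c}
Family & $N$\\ \hline
Clayton & $7$ \ ($6$ if $d=2$)\\
Frank & $9$\\
Joe, Ali--Mikhail--Haq & $11$\\
Gumbel, transformed Gumbel & $12$
\end{tabular}
\end{center}
\end{theorem}

Table 1 verifies $[H.2]$ for families 1--21 in Table 4.1 of Nelsen (2006) and for six two-parameter families of Joe (1997). Each entry follows by differentiating the generator once. The first row corresponds to a first-order equation. The other rows correspond to second-order equations of Euler type or with constant coefficients. Theorems \ref{T1} and \ref{T2} thus apply to all these families.

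\begin{table}[h]\centering\small
\begin{tabular}{l|l|l|l}
Form of $y$ & $y=\varphi/\varphi'$ & $y=1/\varphi'$ & $y=(\varphi+b)/\varphi'$\\ \hline\hline
rational, no zero or pole in $(0,1)$ & 2, 18 & 3, 7, 8, 16 & 19\\
in the span of $t,\ t^c$ & 1, 12, 14, 15, BB1 & 10, 11, BB10 & 20, BB2\\
in the span of $t,\ t\ln t$ & 4 & 9 & 13, BB9\\
in the span of $1+c't,\ (1+c't)^c$ & & 6, 17, BB8 & 21, BB7\\
in the span of $1,\ e^{ct}$ & & 5 &\\ \hline
\end{tabular}
\caption{Verification of $[H.2]$. In the last column, $b$ cancels the additive constant of $\varphi$.}
\end{table}

\begin{remark}
The Frank copula is the limit of Mallows permutations found by Starr (2009). By Theorem \ref{T4} and the compactness of permutation limits (Hoppen et al., 2013), a sequence of permutations converges to this limit as soon as its frequencies of patterns of length $9$ converge to the corresponding values.
\end{remark}

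\subsection{Illustrative example}

For the bivariate copula $C_{\alpha,\beta}$, Brahimi and Necir (2012) found
\[
M_k=\frac1{k+1}-\frac{k}{\beta(k+1)(k+1+\alpha)}
\]
and solved the first two of these equations for $(\alpha,\beta)$. Four further equations certify the model. For an arbitrary bivariate copula $D$, put $\widetilde B=\frac12(D^2)*D$ and
\begin{align*}
\zeta&=(2+\alpha)DB-(3+\alpha)\widetilde B-D^3/(6\beta),\\
\xi&=(2+\alpha)I(D,B)-(3+\alpha)\widetilde B,\qquad \Lambda f=I(\zeta,f)+\xi*f .
\end{align*}
Let $T_1,T_2,T_3$ be the values at $(1,1)$ of
\begin{equation}\label{ex}
\Lambda\xi,\qquad \Lambda I(\zeta,D),\qquad \Lambda\big[I(\zeta,\xi*\xi)-I(\Lambda\xi,\xi)\big].
\end{equation}
These are rank moments of orders $6$, $7$ and $12$, and they are polynomials in $\alpha$ and $1/\beta$. The proof of Theorem \ref{T4} shows that, for $\alpha\ge0$ and $\beta\ge1$,
\begin{equation}\label{iff}
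D=C_{\alpha,\beta}\iff T_0(D)=T_1(D)=T_2(D)=T_3(D)=0 .
\end{equation}

\section{A specification test}

Let $\mathcal C_0$ be a set of $d$-dimensional copulas that is compact for the uniform distance. Let $\mathbf T$ be a vector of $L$ rank moments of order $N$, with kernels in $[0,1]$, that determines each member of $\mathcal C_0$ among all copulas. By Theorem \ref{T4}, such a vector exists with $N=12$ for any compact parameter set of the families listed there.

Given $n\ge N$ independent observations from a df with unknown continuous margins, estimate $\mathbf T$ by the vector $\widehat{\mathbf T}_n$ of U-statistics, and put
\[
S_n=\min_{C\in\mathcal C_0}\|\widehat{\mathbf T}_n-\mathbf T(C)\|_\infty .
\]

\begin{corollary}\label{C1}
Let $0<a<1$. The test that rejects $\mathcal C_0$ when $2\lfloor n/N\rfloor S_n^2>\ln(2L/a)$ has level at most $a$. For every $\varepsilon>0$ there is $c>0$ such that its probability of acceptance is $O(e^{-cn})$, uniformly over all copulas at distance at least $\varepsilon$ from $\mathcal C_0$.
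\end{corollary}

\section{Comments and conclusions}

For the families of Theorem \ref{T4}, the method of moments need not take the model on trust. The law of the ranks of twelve observations determines both whether the model is correct and which of its members generated the data. In this respect these families behave like the independence copula, whereas some other frailty copulas do not.

We do not claim that the orders in Theorem \ref{T4} are minimal, or that $[H.1]$ and $[H.2]$ exhaust the Archimedean copulas determined by a finite order. The constant $c$ in Corollary \ref{C1} comes from compactness, and we have not studied the power of the test in small samples. We leave open the general members of Nelsen's family 22 and of Joe's families BB3 and BB6, as well as the Gaussian copulas.

\appendix
\section{Appendix}

We often use the substitution rule $\int_a^bh(g)g'=\int_{g(a)}^{g(b)}h$, valid for bounded Borel $h$ and nondecreasing Lipschitz $g$. It gives $\partial_i\{f(D)\}=f'(D)\,\partial_iD$ almost everywhere (a.e.) for Lipschitz $f$. We also use the following fact, which holds because $e^2$ is nondecreasing:
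\begin{equation}\label{U}
e\text{ Lipschitz on }[0,t],\quad ee'\ge0\text{ a.e.},\quad e(t)=0\quad\Longrightarrow\quad e\equiv0 .
\end{equation}

\subsection{Balanced copulas}

Expressing integrals as pattern probabilities is a standard device; see Razborov (2007) and Theorems 2--4 of Glebov \textit{et al.} (2015). We need the following version.

\begin{lemma}\label{L1}
If $f$ and $g$ are truncated moments of orders $m$ and $n$, then $fg$, $I(f,g)$ and $f*g$ are truncated moments of order $m+n$. Moreover $\iint f^2\,du\,dv$ is a rank moment of order $2m+2$.
\end{lemma}

\pf Constants are trivial. By bilinearity we may take
\[
f(u,v)=\E[a\mathbf 1\{\bar U\le u,\bar V\le v\}],\qquad g(u,v)=\E[a'\mathbf 1\{\bar U'\le u,\bar V'\le v\}].
\]
Here $a,a'$ are functions of the ranks of two independent samples, and bars denote coordinatewise maxima. The claim for $fg$ is clear, and
\begin{align}
I(f,g)(u,v)&=\E[aa'\mathbf 1\{\bar U\le\bar U'\le u,\ \bar V\le v,\ \bar V'\le v\}],\notag\\
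(f*g)(u,v)&=\E[aa'\mathbf 1\{\bar U'\le\bar U\le u,\ \bar V\le\bar V'\le v\}].\label{star}
\end{align}
To obtain (\ref{star}), condition on the independent, absolutely continuous variables $\bar U=s$ and $\bar V'=t$. The density of $\bar U$ at $s$ times $\E[a\mathbf 1\{\bar V\le t\}\mid\bar U=s]$ is $\partial_1f(s,t)$ a.e., and likewise for $\partial_2g$. Both right-hand sides are truncated moments. For the last claim, evaluate $f^2$ at the first coordinate of one new observation and the second coordinate of another.\fin

\begin{lemma}\label{L2}
Let $D$ be a bivariate copula, and let $G$ satisfy $|G(x')-G(x)|\le D(x')-D(x)$ whenever $x\le x'$ in $[0,1]^2$. Then $G*D=D*G$ if and only if $G(u,v)=G(D(u,v),1)$ for all $u,v$.
\end{lemma}

\pf The function $G$ is Lipschitz, and $G*D=D*G$ means that $\partial_1G\,\partial_2D=\partial_2G\,\partial_1D$ a.e. Sufficiency is thus the chain rule.

For necessity, Green's formula $\oint f\,dg=\iint(\partial_1f\,\partial_2g-\partial_2f\,\partial_1g)$ on a rectangle extends to Lipschitz functions by mollification. Hence $\oint G\,\chi(D)\,dD=0$ around $[0,u]\times[v,1]$ for every smooth $\chi$. This boundary consists of two increasing paths from $(0,v)$ to $(u,1)$. Along each, $D$ runs from $0$ to $u$ and $G$ is a Lipschitz function of $D$. On the path through $(0,1)$ this function is $G(\cdot,1)$. Call it $G_0$ on the path through $(u,v)$. Then $\int_0^u\{G_0-G(\cdot,1)\}\chi=0$ for all $\chi$, so the two functions coincide.\fin

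Let $(U,V)\sim D$, and let $\nu_u(\cdot)$ be a regular conditional df of $V$ given $U=u$, so that $D(u,v)=\int_0^u\nu_s(v)\,ds$. For $0\le t<u$ put
\[
v_u(t)=\max\{v:D(u,v)\le t\},\qquad F_u(t)=\nu_u(v_u(t)).
\]
Thus $F_u$ is the conditional df of $D(U,V)$ given $U=u$. For bounded Borel $h$ define
\[
H_u(t)=\int_0^tF_u,\qquad b_h'(t)=\int_0^th(s)F_t(s)\,ds,\qquad b_h(t)=\int_0^tb_h' .
\]
Write $\Gamma=b_1$ and $\gamma(t)=b_1'(t)=H_t(t)$. Since $D(U,V)\le U$,
\begin{equation}\label{lam}
\lambda(t):=K(t)-t=\int_t^1F_u(t)\,du,\qquad b_h(1)=\int_0^1h\lambda .
\end{equation}
In particular $0\le\lambda(t)\le1-t$. Integration by parts gives
\begin{equation}\label{mom}
M_k(D)=\frac1{k+1}-k\int_0^1t^{k-1}\lambda(t)\,dt .
\end{equation}
We have $\nu_u(v)=F_u(D(u,v))$ outside the intervals on which $D(u,\cdot)$ is constant. The substitution rule therefore yields, for every copula,
\begin{equation}\label{sub}
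\int_0^u\!\!\int_0^vh(D)\,\partial_1D\,\partial_2D=\int_0^u\!\!\int_0^{D(s,v)}h(t)F_s(t)\,dt\,ds .
\end{equation}

The next lemma is related to the characterization of smooth Archimedean models by their cross-ratio function (Oakes, 1989). No smoothness is assumed here. A balanced copula need not be Archimedean, as $\min(u,v)$ shows.

\begin{lemma}\label{L3}
Let $D$ be balanced. There is a set $\mathcal G\subset(0,1)$ of full measure with the following properties.
\begin{itemize}
\item[(a)] For $u\in\mathcal G$, $H_u=\gamma F_u$ a.e.\ on $(0,u)$.
\item[(b)] If $t\le u$ belong to $\mathcal G$ and $H_u(t)=c\gamma(t)$, then $F_u=cF_t$ on $[0,t)$. In particular, for $u\in\mathcal G$ and a.e.\ $t<u$,
\begin{equation}\label{coc}
F_u(s)=F_u(t)F_t(s),\qquad 0\le s<t .
\end{equation}
\item[(c)] The integral (\ref{sub}) equals $b_h(D(u,v))$.
\item[(d)] $\int_0^th\lambda=b_h(t)+\lambda(t)b_h'(t)$ for a.e.\ $t$.
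\end{itemize}
\end{lemma}

\pf Since $\nu_u$ is nondecreasing, $0\le\partial_1B\le D\,\partial_1D\le\partial_1D$ a.e. The same holds for $\partial_2$. Lemma \ref{L2} gives $B=\Gamma(D)$. Comparing with (\ref{sub}), we get, for every $v$ and a.e.\ $u$,
\begin{equation}\label{key}
H_u(D(u,v))=\gamma(D(u,v))\,\nu_u(v).
\end{equation}
Let $\mathcal G$ be the set of $u$ for which (\ref{key}) holds for a.e.\ $v$. It has full measure by Fubini's theorem. The Lipschitz map $D(u,\cdot)$ sends null sets to null sets. So we may put $v=v_u(t)$ for a.e.\ $t<u$, which proves (a).

In (b), the function $e=H_u-cH_t$ vanishes at $t$ and satisfies $e=\gamma e'$ a.e.\ on $(0,t)$. Thus $ee'\ge0$, and $e\equiv0$ by (\ref{U}). Taking right derivatives gives $F_u=cF_t$. By (a) we may take $c=F_u(t)$ for a.e.\ $t$.

For (c), fix $v$ and write $t=D(u,v)$. We claim that $\int_0^thF_u=\nu_u(v)\,b_h'(t)$ for a.e.\ $u$. If $t\in\mathcal G$, this follows from (\ref{key}) and (b). For a.e.\ $u$ with $t\notin\mathcal G$, the substitution rule gives $\nu_u(v)=0$. Then $H_u(t)=0$ by (\ref{key}), and both sides vanish. Integrating the claim in $u$ proves (c).

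Finally, (\ref{lam}) gives
\[
\int_0^th\lambda=b_h(t)+\int_t^1\!\!\int_0^th(s)F_u(s)\,ds\,du .
\]
For a.e.\ $t$, identity (\ref{coc}) holds for a.e.\ $u>t$, and the last term is then $\lambda(t)b_h'(t)$.\fin

\begin{lemma}\label{L4}
Every bivariate Archimedean copula $C$ is balanced. A balanced copula $D$ that has the same $\Gamma$ as $C$, or a.e.\ the same $\lambda$, equals $C$.
\end{lemma}

\pf Let $p_0=-1/\varphi'$, using right derivatives. It is positive and nondecreasing on $(0,1)$. Differentiating $\varphi(C)=\varphi(u)+\varphi(v)$ gives $\partial_1C=p_0(C)/p_0(u)$ a.e.\ on $\{C>0\}$. This yields, a.e., the classical formulas (Genest and Rivest, 1993; Nelsen, 2006, Chapter 4)
\begin{equation}\label{arch}
F_u(t)=\frac{p_0(t)}{p_0(u)},\qquad\lambda=p_0\varphi .
\end{equation}
Hence $\gamma(t)=\int_0^tp_0/p_0(t)>0$ a.e., and $\partial_1B=H_u(C)=\gamma(C)\,\partial_1C$ a.e. So $B=\Gamma(C)$, the copula $C$ is balanced, and $\Gamma$ is strictly increasing.

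Suppose $D$ has the same $\lambda$. By Lemma \ref{L3}(d), the difference $e$ of the two functions $\Gamma$ satisfies $e+\lambda e'=0$ a.e. Thus $ee'\le0$ and $e(0)=0$, so $e\equiv0$.

Suppose now that $D$ has the same $\Gamma$. For a.e.\ $u$, the two functions $H_u$ solve $H=\gamma H'$ with $H(u)=\gamma(u)$, so they coincide by (\ref{U}). Fix $v$ and put
\[
e(u)=\Gamma(D(u,v))-\Gamma(C(u,v))=\int_0^u\{H_s(D(s,v))-H_s(C(s,v))\}\,ds .
\]
Both $\Gamma$ and $H_s$ are nondecreasing, so $ee'\ge0$. Also $e(1)=0$. By (\ref{U}), $e\equiv0$, and hence $D=C$.\fin

\subsection{Imposing an equation on the Kendall df}

In this subsection $D$ ranges over balanced copulas. Consider the truncated moments generated from constants and $D$ by linear combinations, products, $I$ and $*$. By Lemma \ref{L3}(c) and induction, each has the form $f=\hat f(D)$ with $\hat f=f(\cdot,1)$, and
\[
\widehat{fg}=\hat f\hat g,\qquad \widehat{I(f,g)}(t)=\int_0^t\hat f\,\hat g',\qquad \widehat{f*g}=b_{\hat f'\hat g'} .
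\]
If $f$ has order $n$, we call $\hat f$ an \emph{observable} and $\hat f'$ a \emph{slope} of order $n$. Thus $t$ is an observable and $1$ is a slope, both of order $1$. Lemma \ref{L1} gives the following rules, in which orders add.
\begin{itemize}
\item An observable times a slope is a slope.
\item If $w_1,w_2$ are slopes, then $b_{w_1w_2}$ is an observable.
\item The integral of a slope over $[0,1]$ is a rank moment of the same order.
\end{itemize}
In particular, a slope $w$ of order $n$ vanishes a.e.\ if and only if the rank moment
\begin{equation}\label{sq}
\int_0^1\Big(\int_0^tw\Big)^2dt,
\end{equation}
of order $2n+1$, is zero.

Fix a polynomial $q(s,t)=\sum_jc_j(t)s^j$ of total degree $m$ and a polynomial $\pi$ of degree at most $n=m+2$. Define
\[
Y(t)=\int_0^tq(s,t)\lambda(s)\,ds-\pi(t),\qquad X=\sum_jc_j\,b'_{s^j},\qquad Z=\sum_jc_j\,b_{s^j}-\pi .
\]
Then $X$ is a slope and $Z$ an observable, both of order $n$. So $Z$ is also a slope of order $n+1$. By Lemma \ref{L3}(d),
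\begin{equation}\label{YZX}
Y=Z+\lambda X\quad\text{a.e.}
\end{equation}
Our rules do not produce $Y$ itself, but $\lambda$ cancels from certain combinations. For a slope $w$ of order $n'$ put
\[
A_w(t)=\int_0^tYw,\qquad W_w=Y\,b'_{Xw}-X\,A_w .
\]
By (\ref{YZX}) and Lemma \ref{L3}(d), $A_w=\int_0^tZw+b_{Xw}+\lambda b'_{Xw}$ a.e. Together with (\ref{lam}), this gives
\begin{equation}\label{canc}
\int_0^1Yw=\int_0^1Zw+b_{Xw}(1),\qquad
W_w=Z\,b'_{Xw}-X\Big(\int_0^tZw+b_{Xw}\Big)\quad\text{a.e.}
\end{equation}
Hence $\int_0^1Yw$ is a rank moment of order $n+n'$, and $W_w$ is a slope of order $2n+n'$.

For $u\in\mathcal G$, the function $R_u(t)=\int_0^tq(s,t)F_u(s)\,ds$ is continuous on $[0,u]$. By its definition and (\ref{coc}),
\begin{equation}\label{R}
R_u(u)=X(u),\qquad R_u=F_uX\quad\text{a.e. on }(0,u).
\end{equation}

\begin{lemma}\label{L5}
$Y\equiv0$ if and only if the three rank moments
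\[
\int_0^1YX,\qquad\int_0^1YZ,\qquad\int_0^1YW_X,
\]
of orders $2n$, $2n+1$ and $4n$, are zero.
\end{lemma}

\pf Suppose they are zero. Since $A_X'=YX$ and $A_X(1)=0$,
\[
0=\int_0^1YW_X=\int_0^1Y^2\,b'_{X^2}-\tfrac12A_X(1)^2=\int_0^1Y^2\,b'_{X^2}.
\]
For $u\in\mathcal G$, (\ref{R}) and $0\le F_u\le1$ give
\[
b'_{X^2}(u)=\int_0^uF_uX^2\ge\int_0^uR_u^2 .
\]
This is positive whenever $X(u)\ne0$. Therefore $YX=0$ a.e. By (\ref{YZX}), $\int_0^1Y^2=\int_0^1YZ=0$. The converse is obvious.\fin

\begin{lemma}\label{L6}
Suppose $W_X=W_Z=0$ a.e., and let $u\in\mathcal G$. Then either $R_u\equiv0$, or $Y=\kappa R_u$ on $[0,u]$ for some constant $\kappa$.
\end{lemma}

\pf Write $R=R_u$ and suppose $R\not\equiv0$. Multiply $W_w(t)=0$ by $F_u(t)$ and use (\ref{coc}), (\ref{R}) and continuity. For $w=X$ and $w=Z$ we obtain
\begin{equation}\label{wr}
Y(t)\int_0^tRw=R(t)\int_0^tYw,\qquad0\le t\le u .
\end{equation}
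Let $A=A_X$ and $S(t)=\int_0^tRX=\int_0^tF_uX^2$. The function $S$ is nondecreasing, and $S(t)=0$ exactly when $R$ vanishes on $[0,t]$. Let $t_0<u$ be its last zero.

With $w=X$, (\ref{wr}) reads $YS=RA$. Multiplying by $X$ gives $A'S=S'A$. Hence $A=\kappa S$ and $Y=\kappa R$ on $(t_0,u]$, and $A(t_0)=0$.

It remains to show that $Y=0$ on $[0,t_0]$. From $W_X=0$ we have $AA'=Y^2b'_{X^2}\ge0$, so $A=0$ on $[0,t_0]$ by (\ref{U}). Thus $YX=0$ and $YZ=Y^2$ a.e.\ there. Now use (\ref{wr}) with $w=Z$ at a point $t$ where $R(t)\neq0$. It gives
\[
0=\int_0^t(Y-\kappa R)Z=\int_0^{t_0}Y^2,
\]
and the result follows by continuity.\fin

\subsection{Proof of Theorem \ref{T1}}

Let $P_N(D)=P_N(C)$. We take $N\ge8$, so $D$ is balanced, and at least as large as the orders of the moments used below. These orders depend only on $C$. Write $\lambda_0$ and $\lambda$ for the functions (\ref{lam}) of $C$ and $D$, and put $\delta=\lambda-\lambda_0$. By Lemma \ref{L4} it suffices to prove $\delta=0$ a.e.\medskip

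\noindent\textbf{Under $[H.1]$.} Let $m_k=\int_0^1s^k\lambda_0(s)\,ds$. Inserting (\ref{mom}) in $[H.1]$ gives a nontrivial linear recurrence for $(m_k)$ whose right-hand side is rational in $k$. If that side is not zero, divide by it and take the difference of two consecutive equations. Clear denominators, and multiply by a polynomial that vanishes at the finitely many exceptional $k$. We obtain polynomials $\tilde a_j$, not all zero, with
\[
\sum_j\tilde a_j(k)\,m_{k+j}=0\qquad\text{for all }k\ge0 .
\]
Let $\mathcal M=\sum_js^j\,\tilde a_j(s\,d/ds)$, a nonzero differential operator of some order $r$. Then $\int_0^1\lambda_0\,\mathcal M\phi=0$ for all polynomials $\phi$, and so for all $\phi\in C^r[0,1]$. Taking $\phi(s)=(t-s)_+^{r+1}$ gives
\[
\int_0^tq(s,t)\lambda_0(s)\,ds=0,\qquad q(s,t)=\mathcal M_s(t-s)^{r+1}\not\equiv0 .
\]
Apply Lemma \ref{L5} with $\pi=0$, first to $C$ and then to $D$. It shows that $\delta$ belongs to
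\[
\mathcal V=\Big\{y\in L^1(0,1):\int_0^tq(s,t)y(s)\,ds=0\text{ for all }t\Big\}.
\]

Write $q=\sum_{j\le m}e_j(t)(t-s)^j/j!$. The $(m+1)$-fold primitive $\Delta$ of any $y\in\mathcal V$ solves the nontrivial equation $\sum_je_j\Delta^{(m-j)}=0$. The leading coefficient has finitely many zeros, and between them the solutions form finite-dimensional spaces. Hence $\mathcal V$ is finite-dimensional.

The functionals $y\mapsto\int_0^1t^{k-1}y$ separate the points of $\mathcal V$, so finitely many of them already do. By (\ref{mom}), equality of the corresponding copula moments gives $\delta=0$.\medskip

\noindent\textbf{Under $[H.2]$.} Let $\mathcal L$ have order $r$, formal adjoint $\mathcal L^*$ and solution space $\mathcal S$. After scaling, $\mathcal S$ contains either $y_0=p_0$ or $y_0=p_0(\varphi-\kappa_0)=\lambda_0-\kappa_0p_0$. Put $\epsilon_0=0$ in the first case and $\epsilon_0=1$ in the second.\medskip

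\noindent\emph{(i) The kernel.} Take $\pi=0$ and $q(s,t)=\mathcal L_s^*\{s^r(t-s)^r\}$. For $u<1$ and bounded $y$ on $(0,u)$,
\begin{equation}\label{ker}
\int_0^tq(s,t)y(s)\,ds=0\ \text{ for all }t\le u\iff y\text{ agrees a.e.\ on $(0,u)$ with an element of }\mathcal S .
\end{equation}
For the implication from right to left, cut off $s^r(t-s)^r$ smoothly near $0$ and $t$. The derivatives up to order $r$ stay bounded as the cut-off is removed, so dominated convergence applies. Conversely, by Taylor's formula each $\phi\in C_c^\infty(0,u)$ can be written as $\int_s^uc(t)s^r(t-s)^rdt$ with $c$ smooth. Then $\mathcal L^*\phi(s)=\int_s^uc(t)q(s,t)\,dt$, so $\int y\,\mathcal L^*\phi=0$. Thus $y$ is a distributional solution, and hence a classical one.

For the copula $C$, put $R(t)=\int_0^tq(s,t)p_0(s)\,ds$. By (\ref{arch}),
\[
p_0W_w=Y\int_0^tRw-R\int_0^tYw .
\]
This is zero, because $Y$ and $R$ are linearly dependent by (\ref{ker}). In view of (\ref{sq}), $W_X=W_Z=0$ for $D$ as well.\medskip

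\noindent\emph{(ii) A differential equation for $\lambda$.} Call $u\in\mathcal G$ \emph{active} if $\gamma(u)>0$. For such $u$ put $p=F_u$ and $t_1=\inf\{t:p(t)>0\}<u$, and let $t\in(t_1,u)$. By Lemma \ref{L3}(b), $F_s(t)=p(t)/p(s)$ for a.e.\ $s\in(t,u)$. By the same lemma, $F_s$ is a multiple of $p$ on $[0,u)$ for every $s>u$ in $\mathcal G$. So (\ref{lam}) gives
\[
\lambda=p\,\Phi\ \text{ on }(t_1,u),\qquad\Phi(t)=\int_t^u\frac{ds}{p(s)}+\text{const}.
\]
By Lemma \ref{L6} and (\ref{ker}), there is $y\in\mathcal S$ such that, a.e.\ on $(0,u)$, either $y=p$ or $y=\lambda-\kappa p$. Put $\epsilon=0$ in the first case and $\epsilon=1$ in the second. In both cases $y\not\equiv0$, since on $(t_1,u)$ the function $p$ is positive and $\Phi$ is strictly decreasing.

Consider an open subinterval of $(0,u)$ that avoids $t_1$ and the zeros of $y$. We claim that on it $\lambda$ agrees a.e.\ with a smooth solution of
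\begin{equation}\label{ode}
\lambda'=\sigma\lambda-1,\qquad\sigma=(y'+\epsilon)/y .
\end{equation}
If $\epsilon=0$, then $t_1=0$ by analyticity, and (\ref{ode}) follows from $\lambda=y\Phi$. Let $\epsilon=1$. To the left of $t_1$ we have $\lambda=y$, which solves (\ref{ode}). To the right, $y=p(\Phi-\kappa)$ gives $\Phi'=-(\Phi-\kappa)/y$. Hence $\Phi-\kappa$ is smooth and does not vanish. Then $p=y/(\Phi-\kappa)$ satisfies $p'/p=\sigma$, and (\ref{ode}) follows.

The same computation gives $\lambda_0'=\sigma_0\lambda_0-1$ away from the zeros of $y_0$, with $\sigma_0=(y_0'+\epsilon_0)/y_0$.\medskip

\noindent\emph{(iii) Counting sign changes.} Elementary functions are analytic and closed under differentiation. By the theorem of Hardy (1910) on logarithmico-exponential functions, a nonzero one has no zeros near $0$ or near $1$. So it has finitely many zeros.

In a finite-dimensional space of elementary functions, this number is bounded uniformly over the nonzero elements. Indeed, fix such an element $f_1$. The functions $f'f_1-ff_1'$ form a space of smaller dimension. The bound follows by induction, on applying Rolle's theorem to $f/f_1$.

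Now $y$ lies in $\mathcal S$, and
\[
yy_0(\sigma-\sigma_0)=(y'+\epsilon)y_0-(y_0'+\epsilon_0)y
\]
lies in a fixed finite-dimensional space of elementary functions. Apart from finitely many points, $(0,u)$ therefore splits into a bounded number of intervals on which both differential equations hold and $\sigma-\sigma_0$ does not change sign. On each of them
\[
\big(\delta\,e^{-\int\sigma}\big)'=(\sigma-\sigma_0)\,\lambda_0\,e^{-\int\sigma},
\]
so $\delta$ changes sign at most once. Hence $(0,u)$ splits into at most $z$ intervals on which $\delta\ge0$ a.e.\ or $\delta\le0$ a.e., where $z$ depends only on $C$.

Let $u^*$ be the supremum of the active points, or $0$ if there are none. On $(u^*,1)$ we have $\lambda=0$ by (\ref{lam}), so $\delta<0$. For each active $u$ there is thus a polynomial $Q$ of degree at most $z$ and of norm one with $Q\delta\ge0$ a.e.\ on $(0,u)\cup(u^*,1)$. Let $u\to u^*$ and pass to a subsequence; if there is no active point, take $Q=-1$. We get $Q\not\equiv0$ with $Q\delta\ge0$ a.e.\ on $(0,1)$. Equality of $M_1,\dots,M_{z+1}$ gives $\int_0^1Q\delta=0$, so $\delta=0$ a.e.\fin

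\subsection{Proof of Theorem \ref{T2}}

Let $D$ have the same rank moments as $C$ up to order $\max(N,7)$. Then the bivariate margins of $D$ and $C$ agree. Every margin of $C$ satisfies the assumptions of the theorem. By induction we may therefore suppose that $d\ge3$ and that all proper margins agree.

Write the arguments as $(u,v,\mathbf x)$. In the nested case, choose for $u,v$ two arguments of the same innermost copula. Let $C_{12}$ and $C'$ be the common margins in $(u,v)$ and in $\mathbf x$. Then
\[
C(u,v,\mathbf x)=C(C_{12}(u,v),1,\mathbf x).
\]
For an arbitrary $D$, with corresponding margins $D_{12}$ and $D'$, put $G_{\mathbf x}=D(\cdot,\cdot,\mathbf x)$ and $J_{\mathbf x}=G_{\mathbf x}*D_{12}-D_{12}*G_{\mathbf x}$. As in (\ref{star}), $J_{\mathbf x}(u,v)$ is a difference of two probabilities. Each compares two observations with one another and with $(u,v,\mathbf x)$. So it is continuous in $(u,v,\mathbf x)$, and
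\[
\int J_{\mathbf x}(u,v)^2\,du\,dv\,dD'(\mathbf x)
\]
is a rank moment of order $4+3=7$. By Lemma \ref{L2} it vanishes for $C$, hence for our $D$. The same lemma gives, for $\mathbf x$ in the support of $C'$,
\[
D(u,v,\mathbf x)=D(C_{12}(u,v),1,\mathbf x)=C(u,v,\mathbf x).
\]
This settles the case of full support.

If $C'(\mathbf x)=0$, both sides are zero. It remains to show that, in the Archimedean case, the support of $C'$ contains $\{C'>0\}$. By McNeil and Ne\v{s}lehov\'a (2009), $(-1)^{d-2}\psi^{(d-2)}$ exists on $(0,\infty)$ and is nonnegative, nonincreasing and convex. If it vanishes at a point, then from there on $\psi$ is a polynomial tending to zero, so it is zero. Hence $C'$ has a positive density at the points of $(0,1)^{d-2}$ where $C'>0$. These points are dense in $\{C'>0\}$.\fin

\subsection{Proof of Theorem \ref{T3}}

The map $D\mapsto P_N(D)$ is continuous, because uniform convergence of copulas implies weak convergence and ties have probability zero. For $z$ in the Hilbert cube $\mathcal Q=[0,1]^{\mathbb N}$ let
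\[
\psi_z(x)=\tfrac12e^{-x}+\sum_{j\ge1}2^{-j-1}\big\{z_je^{-2jx}+(1-z_j)e^{-(2j+1)x}\big\},
\]
and let $C_z$ be the associated $d$-dimensional copula. The map $z\mapsto C_z$ is continuous. It is also injective: the copula determines $\psi_z$ up to a rescaling of $x$, and the smallest exponent is always $1$.

Let $\mathcal Q_{d,N}$ be the set of $z$ for which $C_z$ is $N$-determined. By compactness of $\mathcal Q$, the map $z\mapsto P_N(C_z)$ is a homeomorphism of $\mathcal Q_{d,N}$ onto a subset of a Euclidean space. So $\mathcal Q_{d,N}$ has finite topological dimension. By a theorem of Hurewicz, the Hilbert cube is not a countable union of finite-dimensional subspaces (Hurewicz and Wallman, 1941, Chapter IV). Some $z$ therefore lies in no $\mathcal Q_{d,N}$.\fin

\subsection{Proof of Theorem \ref{T4}}

By Theorem \ref{T2} we may take $d=2$.\medskip

\noindent\emph{Gumbel and transformed Gumbel.} Here $\lambda_0(t)=t(1-t^\alpha)/(\alpha\beta)$, read as $-t\ln t/\beta$ if $\alpha=0$. Direct integration shows that $Y\equiv0$ for
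\[
q(s,t)=(2+\alpha)t-(3+\alpha)s,\qquad\pi(t)=t^3/(6\beta).
\]
Thus $n=3$, $Z=\hat\zeta$ and $X=\hat\xi'$. By (\ref{canc}), the three moments of Lemma \ref{L5} are those in (\ref{ex}). They and $T_0$ therefore vanish at $C_{\alpha,\beta}$.

Suppose all four vanish at $D$. Then $\int_0^tq(s,t)\delta(s)\,ds=0$ for all $t$. For $\Delta(t)=\int_0^t(t-s)\delta(s)\,ds$ this reads $t\Delta'=(3+\alpha)\Delta$. So $\delta(t)=ct^{1+\alpha}$ a.e. Since $|\delta(t)|\le1-t$, we get $c=0$. Lemma \ref{L4} now gives (\ref{iff}), and order $12$ suffices.\medskip

\noindent\emph{Frank, Joe and Ali--Mikhail--Haq.} Up to a constant factor, $p_0$ is as follows and solves $\mathcal Lp_0=0$.
\begin{center}
\begin{tabular}{l|l|l}
 & $p_0(t)$ & $\mathcal Ly$\\ \hline
Frank & $e^{\theta t}-1$ & $y''-\theta y'$\\
Joe & $(1-t)^{1-\theta}-(1-t)$ & $(1-t)^2y''-(\theta-1)\{(1-t)y'+y\}$\\
Ali--Mikhail--Haq & $t(1-\theta+\theta t)$ & $t^2y''-2ty'+2y$
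\end{tabular}
\end{center}
Take $q=\mathcal L_s^*\{s(t-s)^2\}$. Its degree is $2$ for Frank and at most $3$ otherwise. As $p_0$ is smooth at $0$ and $p_0(0)=0$, integration by parts gives $\int_0^tq(s,t)p_0(s)\,ds=0$. Hence $X=0$ for $C$. By (\ref{sq}), one moment of order $9$, respectively $11$, forces $X=0$ for a balanced competitor $D$.

Then $R_u\equiv0$ by (\ref{R}). As in the proof of (\ref{ker}), $F_u$ solves $\mathcal Ly=0$ on $(0,u)$. We are in the case $\epsilon=\epsilon_0=0$ of parts (ii) and (iii) above. For active $u$, both $y=F_u$ and $y_0=p_0$ are positive on $(0,u)$. Moreover $yy_0(\sigma-\sigma_0)$ is a Wronskian of a second-order equation, so it does not change sign. Thus $z=2$, and $M_1,M_2,M_3$ complete the identification.\medskip

\noindent\emph{Clayton.} We use a form of the known invariance of this family under truncation (Oakes, 2005). For the parameter $\alpha\ge-1$, $p_0$ is proportional to $t^{1+\alpha}$, so $\Gamma(t)=t^2/(4+2\alpha)$. The rank moment
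\[
\iint\big\{B-D^2/(4+2\alpha)\big\}^2du\,dv
\]
has order $6$ and vanishes at $C$. Any $D$ at which it vanishes is balanced and has the same $\Gamma$. By Lemma \ref{L4}, $D=C$.\fin

\subsection{Proof of Corollary \ref{C1}}

If the true copula is $D$, the inequality of Hoeffding (1963) for U-statistics gives
\[
P\big(\|\widehat{\mathbf T}_n-\mathbf T(D)\|_\infty>x\big)\le2L\exp\big(-2\lfloor n/N\rfloor x^2\big).
\]
This proves the claim on the level. The copulas at distance at least $\varepsilon$ from $\mathcal C_0$ form a compact set. Its image under the continuous map $\mathbf T$ is disjoint from the compact set $\mathbf T(\mathcal C_0)$, so the two are at some distance $\eta>0$. For large $n$, acceptance under such a $D$ requires $\|\widehat{\mathbf T}_n-\mathbf T(D)\|_\infty>\eta/2$. The same inequality completes the proof.\fin

\end{document}
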